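# Sharp stability of Gaussian priors under simultaneous $L^1$ and $L^2$ estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Y=X+Z$ with $Z$ standard Gaussian. If either the conditional mean or the conditional median of $X$ equals $aY$, then $X$ is Gaussian. Both characterizations are fragile. An average deviation $\epsilon$ of one estimator from $aY$ does not place the prior within any power of $\epsilon$ of the Gaussian.

We ask what happens when the same linear estimator is nearly optimal for both losses. We show that stability then becomes polynomial, and we find its exact order with no assumptions on the prior.

If the two estimators deviate from $aY$ by at most $\epsilon$ on average, the worst-case Wasserstein distance to the Gaussian has order $\epsilon^{a}(\log\frac1\epsilon\,\log\log\frac1\epsilon)^{a-1}$. Thus the Hölder exponent is the slope of the estimator. If $aY$ has excess risk at most $\epsilon$ under both losses, the worst-case Lévy distance has order $\epsilon^{1/3}$ for $a\ge 1/3$, and order $\epsilon^a$ times an explicit logarithmic factor for $a<1/3$.

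## 1 Introduction

A linear estimator is often used without committing to a loss function. Under a Gaussian prior this costs nothing, because one linear rule is optimal for squared and absolute error at once. This paper studies how far a prior can be from Gaussian while approximately keeping that property.

Throughout,
$$Y=X+Z,\qquad Z\sim\mathcal N(0,1),$$
with $Z$ independent of $X$. Fix $a\in(0,1)$ and put $\sigma^2=a/(1-a)$, so that $aY$ is optimal for the prior $\mathcal N(0,\sigma^2)$. For $r\ge1$, we measure the deviation of the two Bayesian estimators from $aY$ by
$$\mathcal D_r=\mathbb E\big|\mathbb E[X|Y]-aY\big|^r+\mathbb E\big|\mathsf{med}(X|Y)-aY\big|^r,$$
where $\mathsf{med}$ is the lower median. We also consider the total excess risk
$$\mathcal E=\mathbb E\big[(X-aY)^2-(X-\mathbb E[X|Y])^2\big]+\mathbb E\big[|X-aY|-|X-\mathsf{med}(X|Y)|\big].$$

Each estimator misses a certain kind of perturbation. The mean barely responds to fast oscillations of the prior. The median does not respond to certain oscillations whose amplitude, relative to the Gaussian, grows exponentially. Either defect rules out a polynomial stability estimate. Our question is whether the two estimators correct each other, and by how much.

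### 1.1 Past Work

The characterization of conjugate priors by linear conditional means is classical [1]. Calmon, Polyanskiy and Wu [2, Lemma 4] made the Gaussian case quantitative: excess squared risk $\epsilon$ gives Kolmogorov distance $O(1/\sqrt{\log(1/\epsilon)})$.

Barnes, Dytso, Liu and Poor [3] proved that a linear conditional median forces a Gaussian prior. They also constructed signed solutions of the median equation from the zeros of the error function. Letac, Mattner and Piccioni [4] had obtained an equivalent uniqueness theorem for exponential families, by reduction to a Choquet–Deny equation with a symmetrized Rayleigh kernel. We use the normalization and the signed solutions of [3], and the two halves of the kernel of [4].

The closest work is that of Barnes and Dytso [5], who study stability for each loss separately. For the mean, they give a logarithmic Lévy bound and ask whether its order is tight. For the median, they bound the Hermite coefficients of the prior, assuming a bounded density and Gaussian-type decay of $\mathsf{med}(X|Y=y)-ay$. We need neither assumption, but we use the mean as well. To our knowledge, the joint problem has not been considered before.

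### 1.2 Contributions

- We determine, up to constant factors, the worst-case Lévy distance to the Gaussian when $\mathcal D_r\le\epsilon$ (Theorem 1) and when $\mathcal E\le\epsilon$ (Corollary 1). The exponents are $\min(a,\frac1{r+1})$ and $\min(a,\frac13)$.
- We do the same for the Wasserstein distance when $\mathcal D_1\le\epsilon$ (Theorem 2). The exponent is $a$.
- We check that neither loss alone gives a polynomial rate (Proposition 3). In particular, the logarithmic order in [5] is tight.

Section 2 develops the tools, Section 3 contains the main results, and Section 4 concludes. Two standard estimates are proved in Appendix A.

## 2 Technical Preliminaries

Constants $c,C>0$ depend only on $a$ and $r$ and may change from line to line. The notation $\asymp$ hides such constants. We take $\epsilon$ small enough in terms of $a$ and $r$, and write $\lambda=\log(1/\epsilon)$.

### 2.1 Normalization

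Set $U=X/\sqrt a$ and $T=\sqrt a\,Y=aU+\sqrt a\,Z$. Let $\varphi$, $w$ and $\gamma$ be the centered Gaussian densities with variances $1$, $\sigma^2$ and $1+\sigma^2=1/(1-a)$. Then
$$\gamma=w*\varphi=c\,w^a. \tag{1}$$

Define $\nu(du)=P_U(du)/\gamma(u)$ and $h=\varphi*\nu$. For the Gaussian prior, $\nu$ is Lebesgue measure. In general, $(U,T)$ has law $w(t)\varphi(u-t)\,\nu(du)\,dt$, so $T$ has density $wh$.

Let $F(u|t)$, $m(t)$ and $\psi(t)$ be the distribution function, mean and median of $U$ given $T=t$. These conditional laws form a natural exponential family in $t\in\mathbb R$. Hence $m$ is nondecreasing, and
$$m(t)-t=\frac{h'(t)}{h(t)},\qquad |\partial_tF(u|t)|=\big|\mathrm{Cov}(1_{U\le u},U\,|\,T=t)\big|\le\mathbb E\big[|U-t|\,\big|\,T=t\big]. \tag{2}$$

Finally, let $H(u)=\mathbb P(U\le u)-\int_{-\infty}^u\gamma$. Since Gaussian densities are bounded,
$$\mathsf{Levy}(P_X,\mathcal N(0,\sigma^2))\asymp\|H\|_\infty .$$
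Also, $W_1(P_X,\mathcal N(0,\sigma^2))=\sqrt a\,\|H\|_1$.

### 2.2 Consequences of Approximate Linearity

In Sections 2.2–2.4 we assume that
$$\mathcal D_r\le\epsilon,\qquad\text{or}\qquad r=2\ \text{ and }\ \mathcal E\le\epsilon. \tag{A}$$
We also fix a large radius $R$ with
$$R^{r+1}\log R\le w(R)/\epsilon\le R^{r+2}, \tag{3}$$
so that $R^2\asymp\lambda$. Write
$$\omega=R\log R,\qquad \|q\|=\Big(\int_{-R}^R|q|^rw\Big)^{1/r}.$$
On $[-2R,2R]$, the densities $w$ and $\gamma$ change by bounded factors over distances $O(1/R)$.

Let $I_t$ be the closed interval between $t$ and $\psi(t)$. Then $|\psi(t)-t|^r=r\int_{I_t}|x-t|^{r-1}dx$. The conditional excess absolute risk of the estimate $t$ is $\int_{I_t}|2F(x|t)-1|\,dx$, and its conditional excess squared risk is $|m(t)-t|^2$. Therefore either form of (A) gives
$$\int|m(t)-t|^r\,wh\,dt\le C\epsilon, \tag{4}$$
$$\int wh\int_{I_t}\min\big(|x-t|,\,|2F(x|t)-1|\big)^{r-1}dx\,dt\le C\epsilon. \tag{5}$$

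**Lemma 1.** *We have $\frac12\le h(t)\le2$ for $|t|\le R+2/R$. Moreover,*
$$\int|h-1|w\le C\epsilon^{1/r},\qquad\mathbb P(|T|\ge R)\le Cw(R), \tag{6}$$
$$\|h-1\|+\big\|t\mapsto 2F(t|t)-1\big\|\le C\epsilon^{1/r}. \tag{7}$$

*Proof.* Put $g=h^{1/r}$. By (2) and (4), $\|g'\|_{L^r(w)}\le C\epsilon^{1/r}$. Since $\|g\|_{L^r(w)}=1$, Lemma 5 in the appendix gives
$$|g(0)-1|+\|g-1\|_{L^r(w)}\le C\epsilon^{1/r}.$$
The first bound in (6) follows from $|h-1|\le r|g-1|(1+g^{r-1})$ and Hölder's inequality. The second follows from $h\le C+C|g-1|^r$. For $|t|\le R+2/R$, Hölder's inequality and (3) give
$$|g(t)-g(0)|\le CR^{1-1/r}(\epsilon/w(R))^{1/r}=o(1).$$
This proves the remaining claims about $h$.

Next, $|m(t)-t|\le2/R$ for $|t|\le R+1/R$. Otherwise, monotonicity of $m$ would keep the deviation above $1/R$ on an adjacent interval of length $1/R$. Then (4) would give $w(R)\le C\epsilon R^{r+1}$, contradicting (3). For $0\le t\le R+1/R$ we use $|x|\le x+2e^{-x}$ to obtain
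$$\mathbb E\big[|U-t|\,\big|\,T=t\big]\le m(t)-t+2\sqrt e\,\frac{h(t-1)}{h(t)}\le C_0,$$
with a constant $C_0\ge1$. Negative $t$ are treated symmetrically. By (2), $F(u|\cdot)$ is $C_0$-Lipschitz on $|t|\le R+1/R$.

Fix $|u|\le R$, and set $b(u)=|2F(u|u)-1|/(4C_0)$ and $\ell=\min(b(u),1/R)$. Suppose that $F(u|u)<\frac12$. On the triangle $u-\ell<t<x\le u$,
$$F(x|t)\le F(u|t)\le\tfrac12-C_0b(u).$$
Thus $x\in I_t$ and $|2F(x|t)-1|\ge|x-t|$ there. If $F(u|u)>\frac12$, the same two conclusions hold on $u\le x<t<u+\ell$.

Restricting (5) to the triangle gives $w(u)\ell^{r+1}\le C\epsilon$. By (3), $\ell<1/R$, so $\ell=b(u)$. Now restrict (5) to the union, over $|u|\le R$, of the edges $x=u$ of these triangles. This gives $\int_{-R}^Rb^rw\le C\epsilon$, which completes (7). ∎

Let $\varphi_a$ denote the density of $Z/\sqrt a$.

**Lemma 2.** *We have $\|H*\varphi_a\|_\infty\le C\epsilon^{1/r}$, and*
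$$|H(u)|\le\begin{cases}CR\gamma(R)\,e^{-cR(|u|-R)},& R-1/R\le|u|\le R/a,\\ Cw(R),&|u|\ge R/a.\end{cases}$$

*Proof.* Since $T/a=U+Z/\sqrt a$, the first claim follows from (6). By independence,
$$\mathbb P(U\ge u)\,\mathbb P(\sqrt aZ\ge R-au)\le\mathbb P(T\ge R)\le Cw(R).$$
For $u\ge R/a$ the second factor is at least $\frac12$. For $0\le u\le R/a$ we obtain
$$\mathbb P(U\ge u)\le CRw(R)\,e^{(R-au)^2/(2a)}.$$
At $u=R$ the right side is $CR\gamma(R)$. The exponent changes by $O(1)$ on $[R-1/R,R]$. On $[R,R/a]$ it lies below its chord, which has slope $-(1-a)R/2$. The same bounds hold for the left tail, and for the Gaussian prior. ∎

### 2.3 Two Renewal Equations

Let $V$ have the Rayleigh density $k(y)=ye^{-y^2/2}1_{y>0}$, so that $\mathbb P(V>y)=\sqrt{2\pi}\,\varphi(y)$ for $y\ge0$. Let $G$ be right-continuous and locally of bounded variation. Whenever the integrals converge absolutely, Fubini's theorem gives
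$$\begin{aligned}G(t)-\mathbb EG(t-V)&=\sqrt{2\pi}\int_{u\le t}\varphi(u-t)\,dG(u),\\ \mathbb EG(t+V)-G(t)&=\sqrt{2\pi}\int_{u>t}\varphi(u-t)\,dG(u).\end{aligned} \tag{8}$$
For $dG=d\nu-du$, the two integrals equal $h(t)F(t|t)-\frac12$ and $h(t)(1-F(t|t))-\frac12$.

The median controls only the difference of these integrals. That makes $G$ nearly harmonic for the symmetric walk with steps $\pm V$, which is the walk behind [4]. With the mean as well, each integral is small. We may then choose the direction of every step, and we always step toward the origin. This is an oscillating random walk in the sense of Kemperman [6].

**Proposition 1.** *There are a right-continuous $G$ with $dG=d\nu-du$ and a function $G^*\ge0$ such that*
$$|G|\le G^*+\delta\ \text{ on }[-R,R],\qquad\|G^*\|\le C\epsilon^{1/r},\qquad\delta=CR^2e^{-R^2/2}.$$

*Proof.* Fix the additive constant in $G$ by $\mathbb EG(-V)=0$. Then $|G(0)|\le C$ by (8). Define
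$$q(t)=\begin{cases}G(t)-\mathbb EG(t-V),&t\ge0,\\ G(t)-\mathbb EG(t+V),&t<0.\end{cases}$$
By (7) and (8), $\|q\|\le C\epsilon^{1/r}$.

The renewal density $k_*=\sum_{j\ge1}k^{*j}$ is bounded. Indeed, it is the convolution of $k$ with the renewal measure, which gives uniformly bounded mass to unit intervals [7, Ch. XI]. Solving the renewal equation on $t\ge0$ gives $G=q_1+Q$, where
$$q_1(t)=q(t)+\int_0^tk_*(t-y)q(y)\,dy,\qquad Q(t)=\int G(x)p_t(x)\,dx,$$
$$p_t(x)=\Big(k(t-x)+\int_0^tk_*(t-y)k(y-x)\,dy\Big)1_{x<0}.$$
Here $p_t$ is the density of the first negative position of the walk started at $t$ with steps $-V$. Use the reflected definitions for $t<0$. Then $Q(0)=0$, and Lemma 5 gives $\|q_1\|\le C\epsilon^{1/r}$.

We need two bounds on $p_t$, both uniform in $t$. First, the formula shows that
$$p_t(x)\le C\rho(x),\qquad\rho(x)=(1+|x|)e^{-x^2/2}.$$
Second, $p_t\ge c_0>0$ on $[-2,-1]$ for all $t\ge0$. To see this, note that the last nonnegative position exceeds $y_0$ with probability at most $e^{-y_0^2/2}+C\int_{y_0}^\infty e^{-y^2/2}dy$. This is below $\frac12$ for a fixed large $y_0$. Given that this position is $y\le y_0$, the next one has density $k(y-x)e^{y^2/2}$, which is bounded below on $[-2,-1]$.

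Substituting $G=q_1+Q$ on $[-R,R]$ into the definition of $Q$ gives
$$\Big|Q(t)-\int_{-R}^RQ\,p_t\Big|\le C\Delta,\qquad\Delta=\int_{-R}^R|q_1|\rho+\int_{|x|>R}|G|\rho.$$
Let $d_+$ be the diameter of $Q([0,R])$, a set that contains $0$. Let $d_-$ be the diameter of $\{0\}\cup Q([-R,0))$. Both are finite because $\int|G|\rho<\infty$. The densities $p_t$ with $t\ge0$ share a component of mass $c_0$, so
$$d_+\le(1-c_0)d_-+C\Delta.$$
The display for $Q$ at negative $t$ gives $d_-\le d_++C\Delta$. Hence $|Q|\le C\Delta$ on $[-R,R]$.

It remains to bound $\Delta$. If $r\sigma^2>1$, Hölder's inequality bounds its first term by $C\epsilon^{1/r}$. Otherwise $e^{-x^2/2}w(x)^{-1/r}$ is nondecreasing in $|x|$, and that term is at most $CR^2e^{-R^2/2}(\epsilon/w(R))^{1/r}$.

For the second term, $h\le2$ gives $\nu([-R,R])\le CR$. So $|G(x)|\le Cx+\nu((R,x])$ for $x>R$, and
$$\int_R^\infty|G|\rho\le CRe^{-R^2/2}+C\int_{u>R}e^{-u^2/2}\nu(du)\le C(R+h(R))e^{-R^2/2}.$$
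The last step uses $u^2\ge R^2+(u-R)^2$. The left tail is symmetric. Thus $G^*=|q_1|+C\epsilon^{1/r}$ has the required properties. ∎

Since $dH=\gamma\,dG$, there is a number $c_H$ such that
$$H=\gamma G+D+c_H,\qquad D(u)=(1-a)\int_0^ux\gamma(x)G(x)\,dx. \tag{9}$$

### 2.4 Widening the Frequency Band

The bound on $H*\varphi_a$ controls frequencies up to order $R$, as in [2], [5]. When $ra<1$, our bounds on $H$ decay exponentially away from $\pm R$. Analytic continuation then extends the control to frequencies of order $\omega=R\log R$.

**Proposition 2.** *Suppose that $ra<1$, and put $N=R^{-1}\gamma(R)\,(R\epsilon/w(R))^{1/r}$.*

*i. We have $\int_{-R}^R|H(u)|e^{cR(R-|u|)}du\le CN$, and $|H-\gamma G|\le CRN$ on $[-R,R]$.*

*ii. There is a Schwartz probability density $K$, depending only on $a$ and $r$, such that $K_\omega(u)=\omega K(\omega u)$ satisfies $\|H*K_\omega\|_\infty\le\gamma(R)e^{-R}$.*

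*Proof.* Call a quantity *negligible* if its absolute value is at most $C\gamma(R)e^{-cR^2}$. The numbers $\delta$ and $w(R)$ are negligible. So is $\epsilon^{1/r}\le C\gamma(R)^{1/(ra)}$. Also, (3) gives $R^{-3}\gamma(R)\le N\le\gamma(R)$.

Since $ra<1$, we have $\gamma w^{-1/r}=ce^{bu^2}$ for some $b>0$. On $[-R,R]$ this is at most $\gamma(R)w(R)^{-1/r}e^{-bR(R-|u|)}$. For a small constant $\theta>0$, Proposition 1 and Hölder's inequality therefore give
$$\int_{-R}^R\gamma|G|e^{\theta R(R-|u|)}du\le CN.$$
It follows that $|D(u)|\le CRNe^{-\theta R(R-|u|)}$ on $[-R,R]$.

By Lemma 2, both $\int H\varphi_a$ and $\int_{|u|>R}H\varphi_a$ are negligible. So is $\int_{-R}^R(\gamma G+D)\varphi_a$, because $\varphi_a(u)e^{-\theta R(R-|u|)}\le e^{-cR^2}$ on $[-R,R]$. By (9), $c_H$ is negligible. This proves i, for a small enough $c<\theta$.

For ii, let $H_+=H1_{[0,R/a]}$ and $H_-=H1_{[-R/a,0)}$. The remainder $H-H_+-H_-$ is uniformly negligible. After decreasing $\theta$, part i and Lemma 2 give
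$$\int|H_\pm(u)|e^{\theta R|u\mp R|}du\le C\gamma(R). \tag{10}$$
If $x\le0$, then every $u$ satisfies $|u-R|\ge R/2$ or $|u-x|\ge R/2$. So (10) makes $H_+*\varphi_a$ uniformly negligible on $x\le0$. Likewise, $H_-*\varphi_a$ is uniformly negligible on $x\ge0$. Their sum is uniformly negligible by Lemma 2, so each is uniformly negligible on all of $\mathbb R$. Their $L^1$ norms are negligible too, since the region $|x|>2R/a$ contributes at most $\|H_\pm\|_1e^{-cR^2}$.

Consider the entire function
$$\Psi(z)=\gamma(R)^{-1}\int H_+(u)e^{izR(u-R)}du.$$
By (10), $|\Psi|\le C$ on $|\operatorname{Im}z|\le\theta$. The $L^1$ bound on $H_+*\varphi_a$ gives $|\Psi(x)|\le Ce^{-cR^2+R^2x^2/(2a)}$ for real $x$. Hence $|\Psi|\le Ce^{-cR^2}$ on a fixed interval around $0$. Lemma 6 in the appendix now yields
$$|\Psi(x)|\le C\exp(-cR^2e^{-C|x|})\le C\exp(-cR^{3/2}),\qquad|x|\le\kappa\log R,$$
for a constant $\kappa>0$. The same argument applies to $H_-$. Choose $K$ with characteristic function supported in $[-\kappa,\kappa]$. Fourier inversion gives $\|H_\pm*K_\omega\|_\infty\le C\omega\gamma(R)e^{-cR^{3/2}}$, and ii follows. ∎

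### 2.5 Perturbations of the Gaussian Prior

We now drop (A) and (3) and prepare the lower bounds. Given a Lipschitz function $G$ with $|G'|\le\frac12$, let $U$ have density $\gamma(1+G')/\alpha$, where $\alpha\in[\frac12,\frac32]$ is the normalizing constant. Put
$$\zeta=\|\varphi*G'\|_\infty+\|\varphi'*G'\|_\infty.$$

**Lemma 3.** *For this prior, $h\le3$, $|m(t)-t|\le2\zeta$, $|\psi(t)-t|\le1$ and $\mathcal E\le C\mathcal D_2$. Moreover,*
$$|\psi(t)-t|\le C\Big|\int\mathsf{sign}(u-t)\varphi(u-t)G'(u)\,du\Big|\le C\Big(\zeta+|G(t)|+\min_\pm\mathbb E|G(t\pm V)|\Big), \tag{11}$$
*and for $y>0$,*
$$H(u+y)-H(u)=\frac{\gamma(u)}\alpha\big(G(u+y)-G(u)\big)+O\Big(\zeta+y^2\sup_{[u,u+y]}|\gamma'|\Big). \tag{12}$$

*Proof.* We have $\alpha h=1+\varphi*G'$, which gives the bounds on $h$ and $m$. The posterior density lies between $\varphi(u-t)/3$ and $3\varphi(u-t)$. Since $3\,\mathbb P(Z>1)<\frac12$, this gives $|\psi(t)-t|\le1$, and then $|\psi(t)-t|\le C|2F(t|t)-1|$. That is the first inequality in (11). The second follows from (8), since the two integrals there sum to $\varphi*G'(t)$.

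The bounded posterior density also gives $\int_{I_t}|2F(x|t)-1|\,dx\le C|\psi(t)-t|^2$, so $\mathcal E\le C\mathcal D_2$. Finally, $|\alpha-1|\le\zeta$ by (1). Integrating $H'=\gamma(1-\alpha+G')/\alpha$ proves (12). ∎

The extremal perturbations are wave packets centered at a large point $R$. Their envelope is the real, even function
$$B(v)=\int e^{-\cosh\tau}e^{i\tau v}d\tau.$$
Shifting the contour to $\operatorname{Im}\tau=\pm1$ shows that $|B(v)|+|B'(v)|\le Ce^{-|v|}$.

Let $\chi$ be the characteristic function of a symmetric probability measure $\mu$ on $\{1\le|\xi|\le2\}$. With $M=2/\sigma^2$, $\Lambda=4\log R$ and $\omega=R\log R$, define
$$G(u)=\frac{c_1}{\omega}B(v)\chi(\Lambda v),\qquad v=MR(u-R). \tag{13}$$
A small constant $c_1>0$ ensures that $|G'|\le\frac12$.

**Lemma 4.** *For large $R$, the prior defined by (13) satisfies $\zeta\le e^{-R^2\log R}$ and*
$$\mathcal D_r\le\frac{Cw(R)}{R\,\omega^r}\Big(R^{-2}+\int e^{-|v|/2}|\chi(\Lambda v)|\,dv\Big).$$

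*Proof.* We have
$$B(v)\chi(\Lambda v)=\iint e^{-\cosh(\tau-\Lambda\xi)}e^{i\tau v}\mu(d\xi)\,d\tau.$$
For $|\tau|\le\log R$, the amplitude is at most $e^{-R^3/2}$. For $|\tau|>\log R$, we use that convolution with $\varphi$ in $u$ multiplies it by $e^{-M^2R^2\tau^2/2}$. Differentiation adds only polynomial factors. This proves the bound on $\zeta$.

In (11), choose the sign that points away from $R$. With $v=MR(t-R)$,
$$\mathbb E|G(t\pm V)|\le\frac C\omega e^{-|v|}\int_0^\infty ye^{-MRy}dy\le\frac{C}{\omega R^2}e^{-|v|}.$$
Hence $|\psi(t)-t|\le C\zeta+C\omega^{-1}e^{-|v|}(|\chi(\Lambda v)|+R^{-2})$. Take $r$-th powers and integrate, using $w(t)\le w(R)e^{|v|/2}$ for the second term. The terms $\zeta^r$ are absorbed in the stated bound. ∎

## 3 Main Results

The suprema below range over all probability laws $P_X$ satisfying the stated constraint. Recall that $\lambda=\log(1/\epsilon)$.

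### 3.1 Stability in the Lévy Metric

**Theorem 1.** *Let $0<a<1$ and $r\ge1$. As $\epsilon\to0$,*
$$\sup_{\mathcal D_r\le\epsilon}\mathsf{Levy}\big(P_X,\mathcal N(0,\sigma^2)\big)\asymp\begin{cases}\epsilon^{1/(r+1)},&a\ge\frac1{r+1},\\[4pt] \epsilon^a\big(\sqrt\lambda\,\log\lambda\big)^{(r+1)a-1},&a\le\frac1{r+1}.\end{cases}$$

The two regimes come from two ways of altering the prior. Rearranging mass on an interval of length $\ell$ near the origin costs about $\ell^{r+1}$. Alternatively, one can alter the prior near $U=R$, where $w(R)\approx\epsilon$. The observations that would reveal this are too rare to matter, but the prior density there is about $\epsilon^a$ by (1). The theorem says that no prior does worse than these two examples.

*Proof.* **Upper bound.** Choose $R$ so that $w(R)=\epsilon\,\omega^{r+1}$. Then (3) holds, $\omega\asymp\sqrt\lambda\log\lambda$, and
$$\gamma(R)/\omega=c\,\epsilon^a\omega^{(r+1)a-1}. \tag{14}$$

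Take $G$ from Proposition 1. Suppose that $|u|\le R-1/R$ and $y=|G(u)|\ge4\delta$. The function $G(x)+x$ is nondecreasing, because $\nu\ge0$. So $|G|\ge y/2$, and hence $G^*\ge y/4$, on an interval of length $\ell=\min(y/2,1/R)$ with endpoint $u$. It follows that $w(u)\ell^{r+1}\le C\epsilon$, and (3) forces $\ell=y/2$. By (1),
$$\gamma(u)|G(u)|\le C\epsilon^{\frac1{r+1}}w(u)^{a-\frac1{r+1}}+C\delta,\qquad|u|\le R-1/R. \tag{15}$$

*Case $a>\frac1{r+1}$.* Here $\delta\le C\gamma(R)=\epsilon^{a+o(1)}$, so (15) is $O(\epsilon^{1/(r+1)})$. Lemma 2 gives the same bound for $H$ on $|u|\ge R-1/R$. Since $\gamma w^{-1/r}$ is monotone in $|u|$, Hölder's inequality gives
$$\sup_{[-R,R]}|D|\le CR^2\big(\epsilon^{1/r}+\gamma(R)\big)\le C\epsilon^{1/(r+1)}.$$
Evaluating (9) at $R-1/R$ bounds $c_H$ in the same way. Hence $\|H\|_\infty\le C\epsilon^{1/(r+1)}$.

*Case $a\le\frac1{r+1}$.* Proposition 2 applies, with $RN\le\gamma(R)/\omega$. Together with (15), it gives
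$$|H(u)|\le C\gamma(R)/\omega,\qquad|u|\le R-1/R.$$
For the remaining $u$, we localize Esseen's smoothing argument [7, Ch. XVI]. Let $S=\|H\|_\infty$, and choose $u_0$ with $|H(u_0)|\ge0.9S$. We may assume that $|u_0|>R-1/R$. Fix $y_1$ with $\int_{-y_1}^{y_1}K=0.9$.

Within distance $2y_1/\omega$ of $u_0$, we have $dH\ge-\gamma\,du\ge-C\gamma(R)\,du$. If $H(u_0)>0$, then $H\ge0.9S-C\gamma(R)/\omega$ on $[u_0,u_0+2y_1/\omega]$. Proposition 2(ii) gives
$$\gamma(R)e^{-R}\ge H*K_\omega(u_0+y_1/\omega)\ge0.81S-0.1S-C\gamma(R)/\omega.$$
If $H(u_0)<0$, use the interval to the left of $u_0$. In both cases $S\le C\gamma(R)/\omega$, and (14) finishes the upper bound.

**Lower bound.** First apply Lemma 3 to $G(u)=\frac12(\ell-|u|)_+$ with $\ell$ small. Since $\|G\|_1\le\ell^2$, both $\zeta$ and $\mathbb E|G(t\pm V)|$ are $O(\ell^2)$. So $\mathcal D_r\le C(\ell^{r+1}+\ell^{2r})\le C\ell^{r+1}$. By (12), $|H(\ell)-H(0)|\ge c\ell$. Taking $\ell=c\,\epsilon^{1/(r+1)}$ gives the first rate.

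Next use (13), with a fixed $\mu$ that has a smooth density. Then $\chi$ is integrable, and Lemma 4 gives $\mathcal D_r\le C_1w(R)/\omega^{r+1}$. Fix $x_1>0$ with $|\chi(x_1)|\le\frac12$, and put $y=x_1/(4M\omega)$. Since $|B|\le B(0)$, we have $G(R)-G(R+y)\ge c/\omega$. The error in (12) at $u=R$ is $O(R\gamma(R)/\omega^2)=o(\gamma(R)/\omega)$. Hence $\|H\|_\infty\ge c\gamma(R)/\omega$. Choosing $R$ with $C_1w(R)=\epsilon\,\omega^{r+1}$ gives the second rate. ∎

**Corollary 1.** *As $\epsilon\to0$,*
$$\sup_{\mathcal E\le\epsilon}\mathsf{Levy}\big(P_X,\mathcal N(0,\sigma^2)\big)\asymp\begin{cases}\epsilon^{1/3},&a\ge\frac13,\\[2pt] \epsilon^a\big(\sqrt\lambda\,\log\lambda\big)^{3a-1},&a\le\frac13.\end{cases}$$

*Proof.* Take $r=2$ in the preceding proof. The upper bound used only (A). Both examples satisfy $\mathcal E\le C\mathcal D_2$ by Lemma 3. ∎

For excess risk, the transition therefore occurs at signal-to-noise ratio $\sigma^2=\frac12$.

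### 3.2 Stability in the Wasserstein Metric

For $W_1$ and $r=1$, the perturbation in the tail dominates at every slope.

**Theorem 2.** *Let $0<a<1$. As $\epsilon\to0$,*
$$\sup_{\mathcal D_1\le\epsilon}W_1\big(P_X,\mathcal N(0,\sigma^2)\big)\asymp\frac{\epsilon^a}{(\lambda\log\lambda)^{1-a}}.$$

*Proof.* **Upper bound.** Take $r=1$ and $w(R)=\epsilon R\omega$. Then (3) holds, and Proposition 2 gives $\int_{-R}^R|H|\le CN$ with
$$N=\frac{\gamma(R)}{R\omega}=c\,\epsilon^a(R\omega)^{a-1}.$$
Since $R\omega\asymp\lambda\log\lambda$, it suffices to prove $\|H\|_1\le CN$.

We start with the far tail. By Fubini's theorem, (2) and (4),
$$\int|t|\,|h(t)-h(0)|\,w(t)\,dt\le\sigma^2\int|h'|w\le C\epsilon.$$
Thus $\mathbb E[|T|1_{|T|\ge R}]\le Cw(R)$. We also have $\mathbb P(\pm U\ge u)\le2\,\mathbb P(\pm T\ge au)$. Applying this to both priors gives $\int_{|u|>R/a}|H|\le Cw(R)\le CN$. In particular, $\|H\|_1<\infty$.

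It remains to treat $A=\{R\le|u|\le R/a\}$. The bound on $\int_{-R}^R|H|$ gives
$$\mathbb P(U\ge R-1/R)\le R\int_{R-2/R}^{R-1/R}\mathbb P(U>u)\,du\le C\gamma(R)/R+CRN\le C\gamma(R)/R,$$
and similarly on the left. So the total variation of $H$ on $\{|u|\ge R-1/R\}$ is at most $C\gamma(R)/R$. For $|y|\le1/R$, this implies
$$\int_A|H(u)-H(u-y)|\,du\le C|y|\gamma(R)/R.$$
For other $y$, the left side is at most $2\|H\|_1$. Integrating against $K_\omega(y)$ and using Proposition 2(ii), we obtain
$$\int_A|H|\le CR\gamma(R)e^{-R}+\frac{C\gamma(R)}{R\omega}+2\|H\|_1\int_{|y|>\log R}K(y)\,dy.$$
The last integral tends to zero. Adding the three regions gives $\|H\|_1\le CN+o(1)\|H\|_1$, as required.

**Lower bound.** Use (13) with $\chi=\cos$. Lemma 4 gives $\mathcal D_1\le C_1w(R)/(R\omega)$. For $y=\pi/(4M\omega)$,
$$G(u)-G(u+y)=\frac{c_1}\omega\big(B(v)+B(v+\pi/\Lambda)\big)\cos(\Lambda v).$$
Fix $v_0>0$ such that $B\ge B(0)/2$ on $[-2v_0,2v_0]$. On $|v|\le v_0$, the error in (12) is $o(\gamma(R)/\omega)$. Integrating the absolute value of (12) over these $u$ gives $2\|H\|_1\ge c\gamma(R)/(R\omega)$. Now choose $R$ with $C_1w(R)=\epsilon R\omega$. ∎

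### 3.3 A Single Loss Is Not Enough

The following examples show that both estimators are needed. The first is an oscillating perturbation of the kind familiar from deconvolution lower bounds [8]. The second truncates a signed solution from [3, Theorem 8].

**Proposition 3.** *Let $0<a<1$ and $r\ge1$, and let $\epsilon$ be small.*

*i. Some prior has $\mathbb E|\mathbb E[X|Y]-aY|^r\le\epsilon$ and $\mathsf{Levy}(P_X,\mathcal N(0,\sigma^2))\ge c/\sqrt\lambda$.*

*ii. Some prior has $\mathbb E|\mathsf{med}(X|Y)-aY|^r\le\epsilon$ and $\mathsf{Levy}(P_X,\mathcal N(0,\sigma^2))\ge e^{-C\sqrt\lambda}$.*

*Proof.* For i, apply Lemma 3 with $G'(u)=\frac12\cos(\Omega u)$ and $\Omega=2\sqrt\lambda$. Then $\zeta\le(1+\Omega)\epsilon^2$. Taking $u=0$ and $y=\pi/(2\Omega)$ in (12) gives $\|H\|_\infty\ge c/\Omega$.

For ii, take a nonreal $\beta$ with $\operatorname{Re}\beta>0$ and $\mathrm{erf}(\beta/\sqrt2)=0$; such zeros are listed in [3]. Then
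$$\int\mathsf{sign}(x)\varphi(x)e^{\beta x}dx=e^{\beta^2/2}\,\mathrm{erf}(\beta/\sqrt2)=0.$$
Let $G'(u)=\frac12\operatorname{Re}(e^{\beta(u-R)})1_{u\le R}$. For $t\le R/2$, the first inequality in (11) gives
$$|\psi(t)-t|\le C\int_R^\infty\varphi(u-t)e^{(u-R)\operatorname{Re}\beta}du\le Ce^{-R^2/8}.$$
Elsewhere $|\psi(t)-t|\le1$, so $\mathbb E|\psi(T)-T|^r\le Ce^{-cR^2}$.

On $[0,1]$ we have $H'(u)=\gamma(u)(b+\operatorname{Re}(ze^{\beta u}))$, with $b$ real and $|z|\ge\frac13e^{-R\operatorname{Re}\beta}$. Since $\beta$ is nonreal, $\sup_{[0,1]}|H-H(0)|$ is a norm of $(b,z)\in\mathbb R\times\mathbb C$, and this norm does not depend on $R$. Hence $\|H\|_\infty\ge ce^{-R\operatorname{Re}\beta}$. Take $R=C\sqrt\lambda$. ∎

Since $W_1\ge\mathsf{Levy}^2$, these examples also exclude polynomial rates in $W_1$.

In [5, Theorem 1], the slope is computed from the variance of the prior. The prior in part i is symmetric and has variance $\sigma^2+O(\zeta)$. Matching the slope and the Gaussian to this variance changes them by only $O(\zeta)$. The order $1/\sqrt{\log(1/\epsilon)}$ in that theorem is therefore tight.

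## 4 Conclusion

Near-optimality of one linear estimator under both absolute and squared loss places the prior polynomially close to the Gaussian, although neither loss does so alone. The second loss splits the median equation into two one-sided renewal equations, and these can be solved outward from the origin. The remaining obstructions are a local rearrangement in the bulk and a wave packet in the tail, and they determine the exact rates.

Our constants depend on $a$, and we have not tracked them as $a$ tends to $0$ or $1$. The renewal argument also relies on the order of the real line, so the vector case remains open.

## A Auxiliary Results

**Lemma 5** (Hardy inequality). *For $r\ge1$,*
$$\Big\|t\mapsto\int_0^t|q|\Big\|_{L^r(w)}\le C\|q\|_{L^r(w)}.$$
*The same holds with both norms restricted to $[-R,R]$.*

*Proof.* For $x$ between $0$ and $t$, we have $w(t)^{1/r}\le w(x)^{1/r}e^{-(t-x)^2/(2r\sigma^2)}$. Apply Young's convolution inequality to $|q|w^{1/r}$. For the restricted version, replace $q$ by $q1_{[-R,R]}$. ∎

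**Lemma 6** (propagation of smallness). *Let $\Psi$ be holomorphic with $|\Psi|\le1$ on $|\operatorname{Im}z|<\theta$. Suppose that $|\Psi|\le e^{-A}$ on $[-x_0,x_0]$, where $A,x_0>0$. Then*
$$|\Psi(x)|\le\exp\big(-cAe^{-2|x|/\theta}\big),\qquad x\in\mathbb R,$$
*with $c>0$ depending only on $\theta$ and $x_0$.*

*Proof.* Remove $[-x_0,x_0]$ from the strip, and let $\eta(z)$ be the harmonic measure of this slit in the resulting domain. The two-constants theorem [9, §4.3] states that $\log|\Psi|\le-A\eta$ there.

The function $\eta$ is positive and harmonic, and it tends to $1$ at the slit. So $\eta(x)\ge c$ for $x_0<|x|\le x_0+\theta$. For larger real $|x|$, Harnack's inequality on discs of radius $\theta$ gives $|\partial_x\log\eta|\le2/\theta$. Hence $\eta(x)\ge ce^{-2|x|/\theta}$. ∎
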